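\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}_{\eps}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{\underline{Step #1.} #2}}

\begin{document}

\title{Null controllability of the heat equation with general coercive boundary couplings: the right angle is critical}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the heat equation, without lower order terms, under an arbitrary linear coercive variational boundary condition, which may be mixed, nonlocal or time-dependent. Suppose that the bounded domain has the interior cone property with opening $\theta\in(\pi/2,\pi)$. First, we prove that every such condition gives null controllability in every time, from any set of positive measure, with cost at most $\exp(CT^{-\pi/(2\theta-\pi)})$ for $T\le1$. On Lipschitz domains with this property, the same holds for a class of ODE-heat systems. Next, we construct nonlocal self-adjoint boundary conditions which show that the angle $\pi/2$ and the exponent are optimal in every dimension $d\ge2$. In particular, with a control region away from the boundary, a convex polygon is null controllable in every time under all these conditions if and only if all its angles are obtuse.
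\end{abstract}

\tableofcontents

\section{Introduction and main results.}

A conducting body exchanges heat through its boundary with reservoirs, sensors or feedback devices, and each device produces its own boundary condition. Boutaayamou, Et-tahri and Maniar \cite{BEM} proved the null controllability of a rod coupled at one end to a scalar ODE. Their Carleman estimate is fitted to that coupling, through an inner product in which the unwanted boundary terms cancel. They ask what remains true for matrix couplings and for couplings of Robin type. Behind these problems lies a more basic one: \emph{does the null controllability of the heat equation depend on the boundary coupling at all?} We show that, for coercive couplings, the answer depends on the corners of the domain.

Let $\Omega\subset\R^d$ be a bounded connected open set, let $\omega\subset\Omega$ have positive measure, and put $\omega_T:=\omega\times(0,T)$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and consider the system
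\begin{equation}\label{s0}
\left\{\begin{aligned}
&\langle y_t,w\rangle+\mathfrak a(t;y,w)=\int_\omega vw\dd x&&\text{for all } w\in V,\ \text{a.e. } t\in(0,T),\\
&y(\cdot,0)=y_0&&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
with $y_0\in L^2(\Omega)$ and control $v\in L^2(\omega_T)$. We call $(V,\mathfrak a)$ a \emph{boundary law} if it satisfies the following assumptions.
\begin{itemize}
\item $V$ is a Hilbert space with continuous inclusions $H^1_0(\Omega)\subset V\subset H^1(\Omega)$.
\item The bilinear forms $\mathfrak a(t;\cdot,\cdot)$ are measurable in $t$ and uniformly bounded on $V$, and $\mathfrak a(t;u,u)+c'\|u\|^2\ge c''\|u\|_V^2$ for some $c',c''>0$.
\item The system and its adjoint are heat equations inside $\Omega$:
\begin{equation}\label{H1}
\mathfrak a(t;u,w)=\int_\Omega\nabla u\cdot\nabla w\dd x\quad\text{whenever $u$ or $w$ belongs to }H^1_0(\Omega).
\end{equation}
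\end{itemize}
Every boundary law satisfies, for some $K\ge1$,
\begin{equation}\label{H2}
\mathfrak a(t;u,u)\ge K^{-1}\|\nabla u\|^2-K\|u\|^2,\qquad u\in V.
\end{equation}
Our estimates will depend on the law only through $K$. For example, the form $\int_\Omega\nabla u\cdot\nabla w$ on any closed space $V$ between $H^1_0(\Omega)$ and $H^1(\Omega)$ is a law with $K=1$. This covers the Dirichlet and Neumann conditions and, on a Lipschitz domain, mixed conditions for any measurable partition of the boundary. On a Lipschitz domain, $K=1$ also covers $\partial_\nu y+G(t)y=0$ for any bounded measurable family of accretive operators $G(t):H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$.

The cost of null controllability is
\[
\Cost(T):=\sup_{\|y_0\|\le1}\ \inf\{\|v\|_{L^2(\omega_T)}:\ y(\cdot,T)=0\}\in[0,\infty].
\]
For an opening $\theta\in(0,\pi)$, a unit vector $e$ and $0<r\le\infty$, set
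\[
\Cone(e,r):=\{\xi\in\R^d:\ 0<|\xi|<r,\ \xi\cdot e>|\xi|\cos(\theta/2)\}.
\]
Our geometric assumption is the interior cone property:
\begin{equation}\label{H3}
\exists\, r_0\in(0,1]\quad\forall x\in\Omega\quad\exists\, e(x)\in\mathbb S^{d-1}:\qquad x+\Cone(e(x),r_0)\subset\Omega.
\end{equation}
It holds with some $\theta>\pi/2$ for every Lipschitz domain whose local graphs have Lipschitz constant less than $1$. It also allows slits and arbitrary reentrant corners. Our first result is the following.

\begin{theorem}\label{Main1}
Assume \eqref{H3} with $\pi/2<\theta<\pi$, and put
\[
\gamma:=\frac{\pi}{2\theta-\pi}.
\]
Then, for every boundary law, system \eqref{s0} is null controllable in every time $T>0$. More precisely, there is $C=C(\Omega,\omega,\theta,K)$ such that every law satisfying \eqref{H2} obeys
\begin{equation}\label{cost}
\Cost(T)\le\exp(CT^{-\gamma}),\qquad 0<T\le1.
\end{equation}
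\end{theorem}

Neither the angle nor the exponent can be improved.

\begin{theorem}\label{Main2}
Let $d\ge2$ and $0<\theta<\pi$. Let $\Omega$ be a bounded Lipschitz domain such that
\begin{equation}\label{H4}
\Cone(e_1,r)\subset\Omega\subset\Cone(e_1,\infty)\quad\text{for some } r>0,
\end{equation}
and assume $\overline\omega\subset\Omega$. There is a symmetric, time-independent boundary law with the following property.
\begin{itemize}
\item[(i)] If $\theta<\pi/2$, then \eqref{s0} is not null controllable in any time. When $d=2$, one can take $V$ closed in $H^1(\Omega)$ and $\mathfrak a(u,w)=\int_\Omega\nabla u\cdot\nabla w$.
\item[(ii)] If $\theta=\pi/2$, then \eqref{s0} is not null controllable for small $T$.
\item[(iii)] If $\theta>\pi/2$, then $\limsup_{T\to0}T^{\gamma}\log\Cost(T)>0$.
\end{itemize}
\end{theorem}

In every dimension, the interior of the convex hull of the origin and the ball $B(e_1,\sin(\theta/2))$ satisfies both \eqref{H3} and \eqref{H4}. For polygons we obtain a characterization.

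\begin{corollary}\label{Cor}
Let $\Omega\subset\R^2$ be a convex polygon and $\overline\omega\subset\Omega$. System \eqref{s0} is null controllable in every time for every boundary law if and only if all the angles of $\Omega$ are obtuse.
\end{corollary}

\begin{remark}
Thus no boundary law destroys null controllability on a regular pentagon, whereas some law does so on a square for small times, and on any triangle for all times. The laws in Theorem \ref{Main2} are built from nonlocal operators. For a particular law, such as the Dirichlet one, the obtuse angle need not be necessary and \eqref{cost} need not be sharp.
\end{remark}

For Dirichlet conditions, null controllability goes back to Fattorini and Russell \cite{FR} in one dimension, and to Lebeau and Robbiano \cite{LR} and Fursikov and Imanuvilov \cite{FI} in smooth domains. Apraiz, Escauriaza, Wang and Zhang \cite{AEWZ} extended it, with cost $e^{C/T}$, to locally star-shaped Lipschitz domains. That class contains the $C^1$ domains, the convex domains and those with Lipschitz constant below $1/2$.

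Other boundary conditions have usually been treated one at a time, in smooth domains, each with its own Carleman estimate. We refer to \cite{FGGP} for Robin conditions with a bounded coefficient, to \cite{MMS} for dynamic conditions with surface diffusion, and to Cornilleau and Robbiano \cite{CR} for mixed conditions with a smooth interface. One-dimensional ODE-heat couplings are studied in \cite{BEM,ZZX}. To our knowledge, the critical angle and the exponent $\gamma$ are new. The right angle also appears in a different problem, backward uniqueness in unbounded cones, through an example of Escauriaza reported by Li and \v Sver\'ak \cite{LS}. The function $\exp(-\zeta^\alpha)$ used in that example is the starting point of our counterexamples.

Our method also applies to the following multidimensional version of the distributed control system of \cite{BEM}:
\begin{equation}\label{s1}
\left\{\begin{aligned}
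&y_t-\Delta y+b(x,t)\cdot z(t)=\mathbf 1_\omega v&&\text{in }\Omega\times(0,T),\\
&z'(t)+c(t)z(t)+\int_{\Gamma_0}\mu\,\partial_\nu y\dd S=0&&\text{in }(0,T),\\
&y=\mu(x)\cdot z(t)&&\text{on }\Gamma_0\times(0,T),\\
&\partial_\nu y=0&&\text{on }(\partial\Omega\setminus\Gamma_0)\times(0,T),\\
&y(\cdot,0)=y_0,\quad z(0)=z_0.
\end{aligned}\right.
\end{equation}
Here $z(t)\in\R^N$, the vector $b$ and the matrix $c$ are bounded and measurable, $\Gamma_0\subset\partial\Omega$ is measurable, and $\mu:\overline\Omega\to\R^N$ is Lipschitz.

\begin{theorem}\label{Main3}
Let $\Omega$ be a Lipschitz domain satisfying \eqref{H3} with $\pi/2<\theta<\pi$. Assume that the components of $\mu$ are linearly independent in $L^2(\Gamma_0)$. Then \eqref{s1} is null controllable in $L^2(\Omega)\times\R^N$ in every time. Its cost satisfies \eqref{cost}, with $C$ depending on $\Omega,\omega,\theta,\Gamma_0,\mu$ and the bounds on $b$ and $c$.
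\end{theorem}

Unlike \cite{BEM}, we do not allow a potential $a(x,t)y$ in the heat equation. Theorems \ref{Main1} and \ref{Main3} follow by duality from an observability inequality in which no boundary condition appears. It only requires a Caccioppoli inequality up to the boundary.

\begin{theorem}\label{Main4}
Assume \eqref{H3} with $\pi/2<\theta<\pi$, and let $K_1\ge1$. There is $C=C(\Omega,\omega,\theta,K_1)$ with the following property. Let $0<T\le1$, let $\varphi\in L^2(0,T;H^1(\Omega))$ solve $\varphi_t=\Delta\varphi$ in $\Omega\times(0,T)$, and suppose that
\begin{equation}\label{Cac}
\int_{t-\ell}^{t+\ell}\|\nabla\varphi\|^2\le\frac{K_1}{\ell}\int_{t-2\ell}^{t+2\ell}\|\varphi\|^2\qquad\text{whenever }0\le t-2\ell<t+2\ell\le T.
\end{equation}
Then
\begin{equation}\label{obs}
\int_{T/4}^{3T/4}\|\varphi\|^2\dd t\le\exp(CT^{-\gamma})\int_{\omega_T}|\varphi|^2\dd x\dd t.
\end{equation}
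\end{theorem}

To prove it, we expand a time-localized solution in Hermite functions of $t$. The low modes solve an elliptic system, which becomes Laplace's equation after adding a variable. Along the axis of each cone, the resulting harmonic function extends holomorphically to a plane sector of the \emph{same} opening. Harmonic measure then gives the exact exponent $\pi/\theta$ in every dimension. The high modes and a thin boundary layer are controlled by \eqref{Cac}.

Several ingredients have precedents. In smooth domains, Carleman estimates with unknown boundary values are proved in \cite{IPY}, and such values are absorbed through regularity estimates in \cite{CG}. Propagation of smallness to the boundary without boundary conditions is classical for elliptic Cauchy problems \cite{ARRV}, and Yarmukhamedov \cite{Y} treated cones by means of entire functions. The added variable comes from \cite{LR}, Gaussian localization in time is familiar from \cite{T}, and the final telescoping follows Miller \cite{Mi}.

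\textbf{Structure of this paper.} Section \ref{sec2} sets up the notation, the auxiliary lemmas and the duality. Section \ref{sec3} contains the weighted estimate (Proposition \ref{P3}) and the proofs of Theorems \ref{Main4}, \ref{Main1} and \ref{Main3}. Theorem \ref{Main2} and Corollary \ref{Cor} are proved in Section \ref{sec4}, and Section \ref{sec5} lists open problems. The lemmas of Section \ref{sec2} are proved in Appendix \ref{AppA}, and Appendix \ref{AppB} verifies \eqref{Cac} for the ODE-heat system.

\section{Functional framework and well-posedness}\label{sec2}

\subsection{General setting}

Throughout the paper,
\[
\alpha:=\frac\pi\theta>1,\qquad\sigma:=\sin\frac\theta2,\qquad\tau:=\eps^{-\alpha},
\]
where $\eps\in(0,1]$ is a small length. Powers of $1/\eps$, and $e^{1/\eps}$, are bounded by $e^{C\tau}$. If $\theta>\pi/2$, then $\alpha<2$ and $\gamma=\alpha/(2-\alpha)$. The cone $\Cone(e,\infty)$ is stable under addition and contains the balls $B(te,\sigma t)$, $t>0$. We will use the elementary inequality
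\begin{equation}\label{young}
m^{1-\kappa}(m')^{\kappa}\le\delta m+\delta^{-1/\kappa}m',\qquad m,m'\ge0,\quad\kappa,\delta\in(0,1).
\end{equation}

Assume \eqref{H3}. The set of pairs $(x,e)$ with $x+\Cone(e,r_0)\subset\Omega$ is closed in $\Omega\times\mathbb S^{d-1}$, so we may choose $x\mapsto e(x)$ Borel measurable. Fix a nonnegative $\eta\in C_c^\infty(B(0,\sigma))$ of integral one, and put $\eta_\eps:=\eps^{-d}\eta(\cdot/\eps)$. For $\eps\le r_0/4$, define
\[
\M w(x):=(\eta_\eps*w)\big(x+2\eps e(x)\big),\qquad x\in\Omega.
\]
This is an average of $w$ over a ball inside the cone at $x$. The following two lemmas are proved in Appendix \ref{AppA}.

\begin{lemma}\label{L1}
There is $C=C(d,\theta)$ such that $\|\M w\|\le C\|w\|$ for $w\in L^2(\Omega)$, and
\[
\|w-\M w\|\le C\eps\|\nabla w\|\qquad\text{for }w\in H^1(\Omega).
\]
If also $\Delta w\in L^2(\Omega)$, then $\|\M\Delta w\|\le C\eps^{-1}\|\nabla w\|$.
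\end{lemma}

\begin{lemma}\label{L2}
Let $U$ be harmonic in a ball $B(X_0,\varrho)\subset\R^{d+1}$, with $|U|\le m$, and let $e$ be a unit vector. Then $t\mapsto U(X_0+te)$ has a holomorphic extension $F$ to the disc $|\zeta|<\varrho$, and
\[
|F(\zeta)|\le2m\,(1-|\zeta|/\varrho)^{-d-1}.
\]
\end{lemma}

We also recall the interior propagation of smallness. Let $Z\subset\R^{d+1}$ be bounded, open and connected, let $E\subset Z$ have positive measure, and let $Z_0\subset Z$ be compact. There are $C>0$ and $\kappa\in(0,1)$ such that
\begin{equation}\label{interior}
\sup_{Z_0}|U|\le C\|U\|_{L^2(E)}^{\kappa}\|U\|_{L^2(Z)}^{1-\kappa}
\end{equation}
for every harmonic function $U$ in $Z$. This is Vessella's estimate \cite{V}, followed by the three-ball inequality along finitely many chains of balls; see \cite[Theorem 4 and (3.9)]{AEWZ}. By taking scalar products with unit vectors, \eqref{interior} holds with the same constants for functions with values in any Euclidean space.

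\subsection{Well-posedness and duality}

By Lions' theorem \cite{Li}, system \eqref{s0} has a unique solution in $L^2(0,T;V)\cap H^1(0,T;V')$. This space embeds in $C([0,T];L^2(\Omega))$, and the usual energy identity holds in it. The same is true of the adjoint system, which we write after reversing time:
\begin{equation}\label{s2}
\langle\varphi_t,w\rangle+\mathfrak a(T-t;w,\varphi)=0\quad(w\in V),\qquad\varphi(0)=\varphi_0\in L^2(\Omega).
\end{equation}
By the Hilbert uniqueness method \cite[Chapter 2]{Co}, null controllability is equivalent to $\Cost(T)<\infty$, and $\Cost(T)$ is the best constant $M$ in
\begin{equation}\label{dual}
\|\varphi(T)\|\le M\|\varphi\|_{L^2(\omega_T)}\qquad\text{for all }\varphi_0\in L^2(\Omega).
\end{equation}

For \eqref{s1} we use $\mathcal H:=L^2(\Omega)\times\R^N$ and its dense subspace
\[
\mathcal V:=\{(w,\xi)\in H^1(\Omega)\times\R^N:\ w=\mu\cdot\xi\ \text{a.e. on }\Gamma_0\}.
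\]
Solutions are those given by Lions' theorem for the form
\[
\big((y,z),(w,\xi)\big)\longmapsto\int_\Omega\big(\nabla y\cdot\nabla w+(b\cdot z)w\big)\dd x+cz\cdot\xi.
\]
The time-reversed adjoint state $(\varphi,\rho)\in L^2(0,T;\mathcal V)$ satisfies
\begin{equation}\label{s3}
\frac{\mathrm d}{\mathrm dt}\Big(\int_\Omega\varphi w\dd x+\rho\cdot\xi\Big)+\int_\Omega\nabla\varphi\cdot\nabla w\dd x+\Big(c^{\top}\rho+\int_\Omega b\varphi\dd x\Big)\cdot\xi=0
\end{equation}
for all $(w,\xi)\in\mathcal V$, with $b$ and $c$ evaluated at time $T-t$. The duality \eqref{dual} holds with $\|(\varphi,\rho)(T)\|_{\mathcal H}$ on the left.

\section{Weighted estimate and proof of the positive results}\label{sec3}

\subsection{Propagation of smallness along cones}

We begin with a single cone.

\begin{proposition}\label{P1}
Let $0<\theta<\pi$, $r>0$ and $t_*:=\frac r8\cos\frac\theta2$. There are $C,\eps_0>0$, depending only on $d,\theta,r$, with the following property. Let $\eps\le\eps_0$ and let $U$ be harmonic in $\Cone(e,r)\times(-r,r)$, with values in a Euclidean space. Suppose that
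\[
|U(\xi,s)|\le m\exp\frac{|\xi|+|s|}{\eps}\ \text{ everywhere},\qquad|U|\le m'\ \text{ in }B\big((t_*e,0),\sigma t_*/2\big).
\]
Then, for every $\delta\in(0,1)$,
\[
|U(\eps e,0)|\le C\big(\delta m+\delta^{-C\tau}m'\big).
\]
\end{proposition}

\begin{proof}
Taking a scalar product with a unit vector, we may assume that $U$ is real-valued.

\step{1}{Extension to a plane sector.} For $0<t<r/2$, the ball $B((te,0),\sigma t)$ lies in the domain of $U$, and $|U|\le me^{3t/\eps}$ there. By Lemma \ref{L2}, the function $F(t):=U(te,0)$ extends holomorphically to the disc $D_t:=\{|\zeta-t|<\sigma t\}$, with
\begin{equation}\label{disc}
|F(\zeta)|\le2me^{3t/\eps}\Big(1-\frac{|\zeta-t|}{\sigma t}\Big)^{-d-1}.
\end{equation}
A nonempty intersection of two such discs is convex and contains a real interval. The extensions therefore define a single holomorphic function on the union of the discs.

Let $\Sigma:=\{w\in\mathbb C:\ 0<|w|<2t_*,\ |\arg w|<\theta/2\}$. For $w\in\Sigma$ put $t_w:=|w|/\cos(\arg w)$. Then
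\[
t_w<\frac r4,\qquad|w-t_w|=t_w|\sin(\arg w)|\le\sigma t_w,\qquad t_w\le\frac{\re w}{\cos^2(\theta/2)}.
\]
Apply \eqref{disc} with $\zeta=w+\eps/2$ and $t=t_w+\eps/2$. The expression in parentheses is at least $\eps/(2t)$. With $M:=4/\cos^2(\theta/2)$, we obtain
\[
|F(w+\eps/2)|\le2m(2t/\eps)^{d+1}e^{3t/\eps}\le Cme^{4t/\eps}\le Cme^{M\re w/\eps}.
\]
Hence $H(w):=e^{-Mw/\eps}F(w+\eps/2)$ is holomorphic in $\Sigma$ and satisfies $|H|\le Cm$.

\step{2}{Harmonic measure.} Let $D_*\subset\Sigma$ be the closed disc with centre $t_*$ and radius $\sigma t_*/8$. If $\eps\le\sigma t_*/4$, the second assumption and Lemma \ref{L2} give $|H|\le Cm'$ on $D_*$. Let $\varpi$ be harmonic in $\Sigma\setminus D_*$, equal to $1$ on $\partial D_*$ and to $0$ on $\partial\Sigma$. This function does not depend on $\eps$. The maximum principle for $\log|H|$ gives
\[
|H|\le Cm^{1-\varpi}(m')^{\varpi}\qquad\text{in }\Sigma\setminus D_*.
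\]
The map $w\mapsto w^\alpha$ sends $\Sigma$ conformally onto a half-disc. Hopf's lemma at the centre of its diameter yields $\varpi(t)\ge ct^\alpha$ for small $t>0$. In particular, $1/\varpi(\eps/2)\le C\tau$. Since $U(\eps e,0)=e^{M/2}H(\eps/2)$, the result follows from \eqref{young}.
\end{proof}

We now apply this estimate at every point of $\Omega$. Until the end of Section \ref{sec32}, constants depend only on $\Omega,\omega,\theta$, and on $\delta$ where indicated.

\begin{proposition}\label{P2}
Assume \eqref{H3} with $0<\theta<\pi$. There is $\eps_0>0$ and, for each $\delta\in(0,1)$, a constant $C_\delta$ with the following property. Let $\eps\le\eps_0$, let $X$ be a Euclidean space of any finite dimension, and let $B$ be a linear map of $X$ with operator norm at most $\eps^{-2}$. If $u,f\in L^2(\Omega;X)$ satisfy $\Delta u=Bu+f$ in $\Omega$, then
\[
\|\M u\|\le\delta\|u\|+e^{C_\delta\tau}\big(\|u\|_{L^2(\omega)}+\|f\|\big).
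\]
\end{proposition}

\begin{proof}
\step{1}{Reduction to a harmonic function.} Let $Z:=\Omega\times(-1,1)$ and
\[
L(s):=\sum_{k\ge0}\frac{(-1)^ks^{2k}}{(2k)!}B^k.
\]
Then $L''=-LB$, and $L(s)$ has norm at most $e^{|s|/\eps}$. Thus $\Delta_{x,s}(Lu)=Lf$ in $Z$. Let $W$ be the convolution of $\mathbf 1_ZLf$ with the fundamental solution of the Laplacian in $\R^{d+1}$. This kernel is locally integrable, so Minkowski's inequality shows that $W\in C([-1,1];L^2(\Omega;X))$ and
\begin{equation}\label{W}
\sup_{|s|\le1}\|W(\cdot,s)\|\le Ce^{1/\eps}\|f\|.
\end{equation}
The function $U:=Lu-W$ is harmonic in $Z$.

\step{2}{Estimate in each cone.} Let $r:=r_0/2$. For $x\in\Omega$, define
\[
U_x(\xi,s):=\big(\eta_\eps*U(\cdot,s)\big)\big(x+\eps e(x)+\xi\big),\qquad(\xi,s)\in\Cone(e(x),r)\times(-r,r).
\]
This function is well defined and harmonic, because
\begin{equation}\label{incl}
B(\eps e,\sigma\eps)+\Cone(e,r)\subset\Cone(e,r_0).
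\end{equation}
Its value at $(\xi,s)$ only involves points within distance $|\xi|+2\eps$ of $x$. By \eqref{W}, the first assumption of Proposition \ref{P1} therefore holds with
\[
m=m(x):=C\eps^{-d}\int_\Omega e^{-|x-x'|/\eps}|u(x')|\dd x'+C\eps^{-d/2}e^{1/\eps}\|f\|.
\]
Young's convolution inequality gives $\|m\|\le C\|u\|+e^{C\tau}\|f\|$. By \eqref{incl} and $B(t_*e,\sigma t_*)\subset\Cone(e,r)$, the second assumption holds with $m'=\sup_{Z_0}|U|$, where
\[
Z_0:=\{x\in\Omega:\ \operatorname{dist}(x,\partial\Omega)\ge\sigma t_*/2\}\times[-1/2,1/2].
\]
Moreover, $U_x(\eps e(x),0)=\M\big(u-W(\cdot,0)\big)(x)$. We apply Proposition \ref{P1} and take the $L^2$ norm in $x$. Using Lemma \ref{L1} and \eqref{W}, we find
\begin{equation}\label{mid}
\|\M u\|\le C\delta\|u\|+e^{C\tau}\|f\|+C\delta^{-C\tau}\sup_{Z_0}|U|.
\end{equation}

\step{3}{Interior propagation.} By \eqref{interior} with $E=\omega\times(-1,1)$, the last term of \eqref{mid} is at most
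\[
e^{C_\delta\tau}\big(\|u\|+\|f\|\big)^{1-\kappa}\big(\|u\|_{L^2(\omega)}+\|f\|\big)^{\kappa}.
\]
Apply \eqref{young} with $\delta e^{-C_\delta\tau}$ in place of $\delta$. This gives the claim with $C\delta$ in place of $\delta$, where $C$ does not depend on $\delta$. Renaming $\delta$ ends the proof.
\end{proof}

\subsection{A weighted estimate without boundary conditions}\label{sec32}

Conjugating the heat operator by the Gaussian $e^{-\beta t^2/2}$ gives $\partial_t+\beta t-\Delta$. The next proposition takes the place of a Carleman estimate for this operator. We write $Q:=\Omega\times\R$.

\begin{proposition}\label{P3}
Assume \eqref{H3} with $0<\theta<\pi$. There are $C,c_0,\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and $0<\beta\le c_0\eps^{-4}\tau^{-1}$. Let $\psi\in L^2(\R;H^1(\Omega))$ vanish for large $|t|$ and satisfy $\psi_t+\beta t\psi-\Delta\psi=f\in L^2(Q)$. Then
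\begin{equation}\label{weighted}
\|\psi\|_{L^2(Q)}\le C\eps\|\nabla\psi\|_{L^2(Q)}+e^{C\tau}\big(\|\psi\|_{L^2(\omega\times\R)}+\|f\|_{L^2(Q)}\big).
\end{equation}
\end{proposition}

\begin{proof}
\step{1}{Change of unknowns.} Let $(H_k)_{k\ge0}$ be the orthonormal basis of Hermite functions of $L^2(\R)$, scaled so that
\[
(-\partial_t+\beta t)H_k=\sqrt{2\beta(k+1)}\,H_{k+1}.
\]
Put $\psi_k:=\int_\R\psi H_k\dd t$ and $f_k:=\int_\R fH_k\dd t$. The equation becomes
\begin{equation}\label{ladder}
\Delta\psi_k=\sqrt{2\beta(k+1)}\,\psi_{k+1}-f_k\qquad\text{in }\Omega,\quad k\ge0.
\end{equation}
We require $c_0\le1/16$ and set $n:=\lfloor\eps^{-4}/(16\beta)\rfloor\ge1$. Then
\begin{equation}\label{n}
\frac{\eps^{-4}}{32}\le\beta n\le\frac{\eps^{-4}}{16},\qquad n\ge\frac{\tau}{32c_0}.
\end{equation}

\step{2}{High modes.} For $k\ge n$, equations \eqref{ladder} and \eqref{n} and Lemma \ref{L1} give
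\[
\|\M\psi_{k+1}\|\le C\eps\|\nabla\psi_k\|+C\eps^2\|f_k\|.
\]
By Parseval's identity,
\begin{equation}\label{high}
\Big(\sum_{k>n}\|\M\psi_k\|^2\Big)^{1/2}\le C\eps\|\nabla\psi\|_{L^2(Q)}+C\|f\|_{L^2(Q)}.
\end{equation}

\step{3}{Low modes.} To make the truncation error small, we damp the modes between $n$ and $2n$ geometrically. Put
\[
d_k:=\min(1,2^{n-k}),\qquad u:=(d_k\psi_k)_{0\le k<2n}.
\]
Define a weighted shift on $\R^{2n}$ by
\[
(B\xi)_k:=\sqrt{2\beta(k+1)}\,\frac{d_k}{d_{k+1}}\,\xi_{k+1}\quad(k<2n-1),\qquad(B\xi)_{2n-1}:=0.
\]
Its norm is at most $2\sqrt{4\beta n}\le\eps^{-2}$. By \eqref{ladder}, $\Delta u=Bu+\tilde f$. The components of $\tilde f$ are $-d_kf_k$, with the additional term $2^{1-n}\sqrt{4\beta n}\,\psi_{2n}$ in the last one. Hence
\[
\|\tilde f\|\le\|f\|_{L^2(Q)}+2^{-n}\eps^{-2}\|\psi\|_{L^2(Q)}.
\]
Proposition \ref{P2} with $\delta=1/4$ gives, with $C_1$ independent of $c_0$,
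\begin{equation}\label{low}
\Big(\sum_{k\le n}\|\M\psi_k\|^2\Big)^{1/2}\le\Big(\frac14+2^{-n}e^{C_1\tau}\Big)\|\psi\|_{L^2(Q)}+e^{C_1\tau}\big(\|\psi\|_{L^2(\omega\times\R)}+\|f\|_{L^2(Q)}\big).
\end{equation}

\step{4}{Conclusion.} By \eqref{n} and $\tau\ge1$, we can fix $c_0$ so small that $2^{-n}e^{C_1\tau}\le1/4$. Lemma \ref{L1} and Parseval's identity give
\[
\|\psi\|_{L^2(Q)}\le\Big(\sum_{k\ge0}\|\M\psi_k\|^2\Big)^{1/2}+C\eps\|\nabla\psi\|_{L^2(Q)}.
\]
We insert \eqref{high} and \eqref{low} and absorb $\frac12\|\psi\|_{L^2(Q)}$.
\end{proof}

\subsection{Proof of Theorem \ref{Main4}}

\begin{proof}
Write $\mathcal O:=\int_{\omega_T}|\varphi|^2$. Let $P\ge1$ and $A\ge2$ be constants, to be chosen in that order, with $P^2\ge1/c_0$. For $\eps\le\eps_0$ put
\[
\ell:=P\eps^2,\qquad h:=A\tau\ell=AP\tau^{-1/\gamma},\qquad\beta:=\frac1{h\ell}.
\]
Then $2\ell\le h$, $\beta h^2=A\tau$ and $\beta\le c_0\eps^{-4}\tau^{-1}$. The assumption $\theta>\pi/2$ enters here: it makes $h$ a negative power of $\tau$. In Steps 1 and 2, the constants $C$ and $C_2$ do not depend on $A$, $\eps$ or $T$.

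\step{1}{One time window.} Let $[t_0-3h,t_0+3h]\subset[0,T]$, and translate time so that $t_0=0$. Put
\[
I:=\int_{-3h}^{3h}e^{-\beta t^2}\|\varphi\|^2\dd t,\qquad J:=\int_{-3h}^{3h}\|\varphi\|^2\dd t.
\]
Take $\chi\in C_c^\infty(-2h,2h)$ with $0\le\chi\le1$, $\chi=1$ on $[-h,h]$ and $|\chi'|\le2/h$. Proposition \ref{P3} applies to $\psi:=\chi e^{-\beta t^2/2}\varphi$, with $f=\chi'e^{-\beta t^2/2}\varphi$. Since $e^{-\beta t^2}\le e^{-A\tau}$ for $|t|\ge h$, and $h\ge\eps^2$, we have
\[
I\le\|\psi\|_{L^2(Q)}^2+e^{-A\tau}J,\qquad\|f\|_{L^2(Q)}^2\le4\eps^{-4}e^{-A\tau}J.
\]

The intervals $[(j-1)\ell,(j+1)\ell]$ with $j\in\mathbb Z$ and $|j|\ell\le2h$ cover $[-2h,2h]$. Their doubles lie in $[-3h,3h]$ and have bounded overlap. On each double, $e^{-\beta t^2}$ varies by a factor of at most $e^{24}$, because $2\beta|t|\le6/\ell$. Summing \eqref{Cac} over these intervals gives
\[
\|\nabla\psi\|_{L^2(Q)}^2\le CK_1\ell^{-1}I.
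\]
The square of \eqref{weighted} now yields
\[
I\le CK_1P^{-1}I+e^{C\tau}\big(\mathcal O+e^{-A\tau}J\big).
\]
Fix $P$ so that $CK_1P^{-1}\le1/2$. Since $\beta\ell^2\le1$, we obtain, in the original time variable,
\begin{equation}\label{window}
\int_{t_0-\ell}^{t_0+\ell}\|\varphi\|^2\le e^{C\tau}\Big(\mathcal O+e^{-A\tau}\int_{t_0-3h}^{t_0+3h}\|\varphi\|^2\Big).
\end{equation}

\step{2}{Summing the windows.} Let $t'<t''$ with $[t'-3h,t''+3h]\subset[0,T]$. At most $2\eps^{-2}$ intervals of radius $\ell$, centred in $[t',t'']$, are needed to cover $[t',t'']$. Thus \eqref{window} gives
\begin{equation}\label{nested}
\int_{t'}^{t''}\|\varphi\|^2\le e^{C_2\tau}\Big(\mathcal O+e^{-A\tau}\int_{t'-3h}^{t''+3h}\|\varphi\|^2\Big).
\end{equation}

\step{3}{Telescoping.} Fix $A:=2C_2+2$. Put $\tau_j:=2^jC_3T^{-\gamma}$ and $h_j:=AP\tau_j^{-1/\gamma}$. Choose $C_3\ge\max(1,\eps_0^{-\alpha})$, independently of $T$, so that $3\sum_{j\ge0}h_j\le T/4$. Let $I_j$ be the integral of $\|\varphi\|^2$ over the interval $[T/4,3T/4]$ enlarged on each side by $3\sum_{i<j}h_i$. By \eqref{nested},
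\[
e^{-(C_2+1)\tau_j}I_j\le e^{-\tau_j}\mathcal O+e^{-(C_2+1)\tau_{j+1}}I_{j+1}.
\]
The sequence $(I_j)$ is bounded, and $\sum_je^{-\tau_j}\le1$. Summing over $j$ gives $I_0\le e^{(C_2+1)\tau_0}\mathcal O$, which is \eqref{obs}.
\end{proof}

\subsection{Proof of Theorems \ref{Main1} and \ref{Main3}}

A null control can be extended by zero, so it suffices to consider $T\le1$.

\begin{proof}[Proof of Theorem \ref{Main1}]
Let $\varphi$ solve \eqref{s2}. By \eqref{H1}, it solves the heat equation in $\Omega\times(0,T)$. By \eqref{H2},
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\varphi\|^2+K^{-1}\|\nabla\varphi\|^2\le K\|\varphi\|^2.
\]
Multiply by the piecewise linear cutoff that equals $1$ on $[t-\ell,t+\ell]$ and vanishes outside $[t-2\ell,t+2\ell]$, and integrate. This gives \eqref{Cac} with $K_1=K^2+K$. The same differential inequality gives $\|\varphi(T)\|^2\le e^{2K}\|\varphi(t)\|^2$ for $t\le T$. By Theorem \ref{Main4},
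\[
\|\varphi(T)\|^2\le\frac{2e^{2K}}{T}\exp(CT^{-\gamma})\int_{\omega_T}|\varphi|^2.
\]
Estimate \eqref{cost} follows from \eqref{dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main3}]
Let $(\varphi,\rho)$ solve \eqref{s3}. Taking $\xi=0$ and $w\in H^1_0(\Omega)$ shows that $\varphi$ solves the heat equation. The energy $\mathcal E:=\|\varphi\|^2+|\rho|^2$ satisfies
\begin{equation}\label{energy}
\mathcal E'+2\|\nabla\varphi\|^2\le C\mathcal E.
\end{equation}
The independence of the components of $\mu$ and the trace inequality on Lipschitz domains \cite[Theorem 1.5.1.10]{G} give
\begin{equation}\label{trace}
|\rho|^2\le C\|\varphi\|_{L^2(\Gamma_0)}^2\le C\|\varphi\|\,\|\varphi\|_{H^1(\Omega)}.
\end{equation}
Appendix \ref{AppB} shows that $\varphi$ satisfies \eqref{Cac}. Using \eqref{energy}, \eqref{trace} and then \eqref{Cac} with $t=T/2$ and $\ell=T/8$, we get
\[
\mathcal E(T)\le\frac CT\int_{3T/8}^{5T/8}\|\varphi\|_{H^1(\Omega)}^2\le\frac C{T^2}\int_{T/4}^{3T/4}\|\varphi\|^2.
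\]
We conclude by Theorem \ref{Main4} and duality.
\end{proof}

\section{Optimality of the angle and of the cost}\label{sec4}

In this section the assumptions of Theorem \ref{Main2} are in force. We write $\Cone:=\Cone(e_1,\infty)$ and $\zeta:=x_1+ix_2$. For $x\in\Cone$ we have $|\arg\zeta|<\theta/2$, and so $\re\zeta^\alpha>0$.

\subsection{Helmholtz solutions concentrated at the vertex}

\begin{lemma}\label{L3}
There is a real solution of $-\Delta u=u$ in $\Cone$ such that, for some $C,c>0$,
\begin{equation}\label{decay}
|u(x)|+|\nabla u(x)|\le C\exp\big(-c|x|-c\re\zeta^\alpha\big)
\end{equation}
and
\begin{equation}\label{A}
4\int_{\Cone}x_1^2u^2\dd x<\int_{\Cone}u^2\dd x.
\end{equation}
If $d=2$ and $\theta<\pi/2$, there is also a real solution satisfying \eqref{decay} and
\begin{equation}\label{B}
\int_{\Cone}|\nabla u|^2\dd x<\int_{\Cone}u^2\dd x.
\end{equation}
\end{lemma}

\begin{proof}
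We use a series of Vekua type \cite{Ve}, with integrations taken from infinity. Let $p>0$ satisfy $4p^2\cos(\theta/2)>1$, and let $0\le\delta\le1$. In the sector $|\arg\zeta|<\theta/2$, define the holomorphic functions
\[
F_0(\zeta):=e^{-p\zeta-\delta\zeta^\alpha},\qquad F_{k+1}(\zeta):=\int_0^\infty F_k(\zeta+s)\dd s.
\]
Since $(\alpha-1)\theta/2<\pi/2$, the function $s\mapsto\re(\zeta+s)^\alpha$ is increasing. Thus $|F_0(\zeta+s)|\le e^{-ps}|F_0(\zeta)|$. By induction, $|F_k|\le p^{-k}|F_0|$ and $F_{k+1}'=-F_k$. Set
\[
u_{p,\delta}:=\sum_{k\ge0}\frac{\overline\zeta^{\,k}}{4^kk!}F_k(\zeta).
\]
Termwise differentiation gives $\Delta u_{p,\delta}=4\partial_\zeta\partial_{\overline\zeta}u_{p,\delta}=-u_{p,\delta}$, together with
\[
|u_{p,\delta}|+|\nabla u_{p,\delta}|\le C_p\big(1+|\zeta|^{\alpha-1}\big)\exp\Big(\frac{|\zeta|}{4p}-px_1-\delta\re\zeta^\alpha\Big).
\]
Let $\mathcal S$ be the real span of the real and imaginary parts of the $u_{p,\delta}$ with $\delta>0$. Since $x_1\ge|x|\cos(\theta/2)$ in $\Cone$, every element of $\mathcal S$ satisfies \eqref{decay}.

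As $\delta\to0$, dominated convergence shows that $u_{p,\delta}$ tends, in $H^1(\Cone)$ and in $L^2(\Cone;x_1^2\dd x)$, to
\[
E_p:=\exp\Big(-p\zeta+\frac{\overline\zeta}{4p}\Big)=e^{-ax_1-ibx_2},\qquad a:=p-\frac1{4p},\quad b:=p+\frac1{4p}.
\]
The cross-sections of $\Cone$ have measure proportional to $x_1^{d-1}$, so
\[
4\int_{\Cone}x_1^2|E_p|^2=\frac{d(d+1)}{a^2}\int_{\Cone}|E_p|^2.
\]
For $p$ large and then $\delta$ small, the real or the imaginary part of $u_{p,\delta}$ therefore satisfies \eqref{A}.

Now let $d=2$ and $m:=\tan(\theta/2)<1$. The map $p\mapsto\re E_p\in H^1(\Cone)$ is real analytic on $(1/2,\infty)$. It takes values in the closure of $\mathcal S$ for large $p$, and hence for all $p>1/2$. Using $b^2=1+a^2$, we compute
\[
\int_{\Cone}\big(|\nabla\re E_p|^2-|\re E_p|^2\big)=\int_{\Cone}e^{-2ax_1}\big(a^2-\cos2bx_2\big)=\frac m2\Big(1-\frac1{a^2+b^2m^2}\Big).
\]
As $p\to1/2$, this tends to $\frac m2(1-m^{-2})<0$. By approximation, some element of $\mathcal S$ satisfies \eqref{B}.
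\end{proof}

\subsection{A compact family of boundary laws}

We use the Birman--Kre\u\i n--Vishik description of self-adjoint extensions \cite{AS}, in a form that can be checked directly. Let $(\cdot,\cdot)_1$ and $\|\cdot\|_1$ be the usual inner product and norm of $H^1(\Omega)$. Write $H^1(\Omega)=H^1_0(\Omega)\oplus\mathcal N$, with orthogonal projections $P_0$ and $P_1$. The space $\mathcal N$ is infinite-dimensional, since it contains $e^{x\cdot\xi}$ for every unit vector $\xi$.

For $K\ge1$, let $\mathcal R_K$ be the set of self-adjoint operators $R$ on $\mathcal N$ with $0\le R\le K$. With the weak operator topology, it is a compact metrizable space. For $R\in\mathcal R_K$, define the Hilbert space
\[
V_R:=H^1_0(\Omega)\oplus R^{1/2}\mathcal N,\qquad\|w_0+R^{1/2}w_1\|_{V_R}^2:=\|w_0\|_1^2+\|w_1\|_1^2\quad(w_1\in\mathcal N,\ w_1\perp\ker R),
\]
and the form $\mathfrak a_R(u,w):=(u,w)_{V_R}-\int_\Omega uw$. Property \eqref{H1} follows from the definition, and $\|w\|_1^2\le K\|w\|_{V_R}^2$. Hence $(V_R,\mathfrak a_R)$ is a symmetric boundary law satisfying \eqref{H2}. If $R$ is an orthogonal projection, then $V_R$ is closed in $H^1(\Omega)$ and $\mathfrak a_R(u,w)=\int_\Omega\nabla u\cdot\nabla w$.

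Let $A_R$ be the self-adjoint operator of this law, $\Cost_R$ its cost, and $\iota:H^1(\Omega)\to L^2(\Omega)$ the embedding. We have $((P_0+RP_1)q,w)_{V_R}=(q,w)_1$ for $q\in H^1(\Omega)$ and $w\in V_R$. Therefore
\begin{equation}\label{resolvent}
(A_R+1)^{-1}=\iota\,(P_0+RP_1)\,\iota^*.
\end{equation}
Since $\iota$ is compact, this operator depends continuously on $R$ in operator norm. By the continuous functional calculus, so does $e^{-tA_R}$ for each $t>0$, and its norm is at most $e^t$. Passing to the limit in \eqref{dual}, we see that
\begin{equation}\label{closed}
\{R\in\mathcal R_K:\ \Cost_R(T)\le M\}\quad\text{is closed, for all }T,M>0.
\end{equation}

\begin{proposition}\label{P4}
There are $K\ge1$ and $c_*>0$ with the following property. For every $R\in\mathcal R_K$ of finite rank and of norm less than $K$, there are operators $R_\lambda\in\mathcal R_K$, defined for large $\lambda$, such that $R_\lambda\to R$ as $\lambda\to\infty$ and
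\begin{equation}\label{lower}
\Cost_{R_\lambda}(T)\ge\exp\big(c_*\lambda^{\alpha/2}-\lambda T\big)\qquad\text{for all }T>0.
\end{equation}
If $d=2$ and $\theta<\pi/2$, one can take $K=1$.
\end{proposition}

\begin{proof}
\step{1}{Scaling.} Take $u$ from Lemma \ref{L3}, satisfying \eqref{B} if $d=2$ and $\theta<\pi/2$, and \eqref{A} otherwise. Put
\[
u_\lambda(x):=\lambda^{(d-2)/4}u(\sqrt\lambda\,x),\qquad x\in\Omega.
\]
Then $-\Delta u_\lambda=\lambda u_\lambda$. By \eqref{H4},
\begin{equation}\label{limits}
\|\nabla u_\lambda\|^2\to\int_{\Cone}|\nabla u|^2,\qquad\lambda\|u_\lambda\|^2\to\int_{\Cone}u^2,\qquad\lambda^2\|x_1u_\lambda\|^2\to\int_{\Cone}x_1^2u^2.
\end{equation}
In particular, $u_\lambda\rightharpoonup0$ in $H^1(\Omega)$. The function $\re\zeta^\alpha$ has a positive minimum on $\overline\omega$. So \eqref{decay} gives $c_*>0$ such that, for large $\lambda$,
\begin{equation}\label{small}
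\|u_\lambda\|_{L^2(\omega)}\le\exp(-c_*\lambda^{\alpha/2})\|u_\lambda\|.
\end{equation}

\step{2}{The eigenfunction condition.} Put
\[
q_\lambda:=(\lambda+1)\iota^*u_\lambda,\qquad g_\lambda:=P_1q_\lambda,\qquad h_\lambda:=P_1u_\lambda.
\]
The Helmholtz equation says that $P_0q_\lambda=P_0u_\lambda$. By \eqref{resolvent}, any $R'\in\mathcal R_K$ with $R'g_\lambda=h_\lambda$ thus satisfies $A_{R'}u_\lambda=\lambda u_\lambda$. Moreover,
\begin{equation}\label{gh}
(g_\lambda,h_\lambda)_1=(\lambda+1)\|u_\lambda\|^2-\|P_0u_\lambda\|_1^2=\|h_\lambda\|_1^2+\lambda\|u_\lambda\|^2-\|\nabla u_\lambda\|^2.
\end{equation}
We claim that, for a suitable $K$,
\begin{equation}\label{claim}
\liminf_{\lambda\to\infty}(g_\lambda,h_\lambda)_1>0,\qquad\limsup_{\lambda\to\infty}\frac{\|h_\lambda\|_1^2}{(g_\lambda,h_\lambda)_1}<K.
\end{equation}
Note that $\|h_\lambda\|_1$ is bounded. Under \eqref{B}, the last expression in \eqref{gh} proves the claim with $K=1$. Under \eqref{A}, we use Hardy's inequality in the half-space $\{x_1>0\}$. For $w\in H^1_0(\Omega)$, it gives
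\[
|(P_0u_\lambda,w)_1|=(\lambda+1)\Big|\int_\Omega u_\lambda w\Big|\le2(\lambda+1)\|x_1u_\lambda\|\,\|\nabla w\|.
\]
Hence $\|P_0u_\lambda\|_1\le2(\lambda+1)\|x_1u_\lambda\|$. The first part of \eqref{claim} now follows from \eqref{gh}, \eqref{limits} and \eqref{A}. The second part holds for $K$ large.

\step{3}{Two weak limits.} Put
\[
p_\lambda:=\frac{h_\lambda}{(g_\lambda,h_\lambda)_1^{1/2}},\qquad\hat g_\lambda:=\frac{g_\lambda}{\|g_\lambda\|_1}.
\]
By \eqref{claim}, $p_\lambda\rightharpoonup0$, $\limsup\|p_\lambda\|_1^2<K$, and $\|g_\lambda\|_1$ is bounded below. If $w\in H^1(\Omega)$ vanishes near the origin, then \eqref{decay} gives
\[
(g_\lambda,w)_1=(\lambda+1)\int_\Omega u_\lambda w-(P_0u_\lambda,w)_1\longrightarrow0.
\]
Such functions $w$ are dense in $H^1(\Omega)$, because $d\ge2$. Thus $\hat g_\lambda\rightharpoonup0$.

\step{4}{The perturbed law.} Let $\Pi_\lambda$ be the orthogonal projection of $\mathcal N$ onto $g_\lambda^\perp$, and define
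\[
R_\lambda:=\Pi_\lambda R\,\Pi_\lambda+(\cdot,p_\lambda)_1\,p_\lambda.
\]
This operator is self-adjoint and nonnegative, and $R_\lambda g_\lambda=h_\lambda$. Since $R$ has finite rank, Step 3 shows that $\Pi_\lambda R\,\Pi_\lambda\to R$ in norm. It also shows that the component of $p_\lambda$ in the range of $R$ tends to zero. Up to an error that tends to zero in norm, $R_\lambda$ is therefore the orthogonal direct sum of $R$ and a rank-one operator of norm at most $\|p_\lambda\|_1^2$. Hence $R_\lambda\in\mathcal R_K$ for large $\lambda$, and $R_\lambda\to R$ in the weak operator topology.

By Step 2, $e^{-\lambda t}u_\lambda$ solves \eqref{s2} for the law $R_\lambda$. Its norm in $L^2(\omega_T)$ is at most $\|u_\lambda\|_{L^2(\omega)}$ when $\lambda\ge1$. Thus \eqref{dual} and \eqref{small} give \eqref{lower}.
\end{proof}

\subsection{Proof of Theorem \ref{Main2} and Corollary \ref{Cor}}

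\begin{proof}[Proof of Theorem \ref{Main2}]
Take $K$ and $c_*$ from Proposition \ref{P4}. For $n\ge1$, let $\mathcal F_n$ be the set of $R\in\mathcal R_K$ such that
\[
\begin{cases}
\Cost_R(n)\le n&\text{in case (i)},\\
\Cost_R(c_*/2)\le n&\text{in case (ii)},\\
\Cost_R(T)\le\exp\big(\tfrac12(c_*/2)^{1+\gamma}\,T^{-\gamma}\big)\ \text{ for all }0<T\le1/n&\text{in case (iii)}.
\end{cases}
\]
These sets are closed by \eqref{closed}. For fixed $n$ and large $\lambda$, an operator satisfying \eqref{lower} lies outside $\mathcal F_n$. This is immediate in cases (i) and (ii), where $\alpha>2$ and $\alpha=2$ respectively. In case (iii), take $T=\frac{c_*}2\lambda^{\alpha/2-1}$. This time tends to zero, and
\[
c_*\lambda^{\alpha/2}-\lambda T=(c_*/2)^{1+\gamma}\,T^{-\gamma}.
\]

The finite-rank operators of norm less than $K$ are dense in $\mathcal R_K$. By Proposition \ref{P4}, each $\mathcal F_n$ therefore has empty interior. By Baire's theorem, the complement of $\bigcup_n\mathcal F_n$ is a dense $G_\delta$ set. Since the cost is nonincreasing in $T$, every $R$ in this set gives a law with the required failure of controllability or lower bound on the cost.

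It remains to treat the last assertion of (i), where $K=1$. It suffices to show that the orthogonal projections form a dense $G_\delta$ subset of $\mathcal R_1$. They are the common zeros of the nonnegative upper semicontinuous functions
\[
R\longmapsto(Rw,w)_1-\|Rw\|_1^2,
\]
where $w$ runs through a countable dense subset of $\mathcal N$. So they form a $G_\delta$ set. For density we use Halmos's dilation \cite{H}. Let $S$ be the compression of $R\in\mathcal R_1$ to a finite-dimensional subspace $Y\subset\mathcal N$, and let $Y'\subset\mathcal N$ be an isometric copy of $Y$ orthogonal to it. The operator
\[
\begin{pmatrix}S&(S-S^2)^{1/2}\\(S-S^2)^{1/2}&1-S\end{pmatrix}
\]
on $Y\oplus Y'$, extended by zero, is an orthogonal projection whose compression to $Y$ is $S$. Such compressions determine the weak operator topology, so the projections are dense.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
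Let $\theta$ be the smallest angle of $\Omega$. In every ball of a small fixed radius centred in $\Omega$, the polygon coincides with the sector at one of its vertices. Hence \eqref{H3} holds with this $\theta$. By convexity, \eqref{H4} holds after a rigid motion. Apply Theorem \ref{Main1} if $\theta>\pi/2$, and Theorem \ref{Main2} otherwise.
\end{proof}

\section{Conclusion and future works}\label{sec5}

On a domain with obtuse interior cones, a Caccioppoli inequality up to the boundary is enough to make the heat equation observable. This gives null controllability for all boundary laws at once, and for the ODE-heat system \eqref{s1}. At a right or acute conical vertex, a self-adjoint law can concentrate solutions so strongly that null controllability fails. The following questions remain open.
\begin{itemize}
\item Is $\pi/2$ still the critical angle in the presence of a bounded potential $a(x,t)$, as in \cite{BEM}? Such a potential couples all the Hermite modes and destroys the analyticity used in Proposition \ref{P1}.
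\item Does null controllability hold on a square for every boundary law when $T$ is large? Theorem \ref{Main2} only excludes small times.
\item At a non-circular conical vertex, for instance that of a polyhedron, Theorem \ref{Main1} uses an inscribed circular cone. We do not know the exact condition on such a vertex.
\end{itemize}

\appendix
\section{Proof of Lemmas \ref{L1} and \ref{L2}}\label{AppA}

\begin{proof}[Proof of Lemma \ref{L1}]
The kernel of $\M$ at $x$ is compactly supported in $\Omega\cap B(x,3\eps)$. Directly, and after one integration by parts, we get
\[
|\M w(x)|\le C\eps^{-d}\int_{\Omega\cap B(x,3\eps)}|w|,\qquad|\M\Delta w(x)|\le C\eps^{-d-1}\int_{\Omega\cap B(x,3\eps)}|\nabla w|.
\]
Young's convolution inequality gives the first and third estimates.

For the second, the Meyers--Serrin theorem allows us to assume $w\in C^\infty(\Omega)\cap H^1(\Omega)$. If $\xi\in B(2\eps e(x),\sigma\eps)$, the segment $[x,x+\xi]$ lies in $\Omega$. Therefore
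\[
|w(x)-\M w(x)|\le C\eps^{1-d}\int_0^1\int_{|\xi|<3\eps}(\mathbf 1_\Omega|\nabla w|)(x+t\xi)\dd\xi\dd t.
\]
By Minkowski's inequality, the $L^2$ norm of the right-hand side is at most $C\eps\|\nabla w\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
By scaling and exhaustion, we may assume that $U$ is harmonic near the closed unit ball centred at $X_0=0$. With $\mathrm dS$ the normalized surface measure, Poisson's formula reads
\[
U(te)=\int_{|\xi|=1}\frac{1-t^2}{(1-2t\,e\cdot\xi+t^2)^{(d+1)/2}}\,U(\xi)\dd S(\xi).
\]
Write $e\cdot\xi=\cos\vartheta$. Then
\[
1-2\zeta\cos\vartheta+\zeta^2=(1-\zeta e^{i\vartheta})(1-\zeta e^{-i\vartheta}).
\]
For $|\zeta|<1$, both factors have positive real part and modulus at least $1-|\zeta|$. The kernel thus extends holomorphically to the unit disc, with modulus at most $2(1-|\zeta|)^{-d-1}$.
\end{proof}

\section{Proof of inequality \eqref{Cac} for the ODE-heat system}\label{AppB}

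Let $(\varphi,\rho)$ solve \eqref{s3}, and let $0<\ell\le1$. Inequality \eqref{energy} alone would leave the term $\ell^{-1}|\rho|^2$ on the right of \eqref{Cac}, which is too large. We correct the energy with a boundary layer. Put
\[
\phi(x):=\big(1-\ell^{-1/2}\operatorname{dist}(x,\partial\Omega)\big)_+,\qquad q:=\rho+\int_\Omega\phi\,\mu\,\varphi\dd x.
\]
Since $\Omega$ and $\mu$ are Lipschitz, $\|\phi\mu\|\le C\ell^{1/4}$ and $\|\nabla(\phi\mu)\|\le C\ell^{-1/4}$. Testing \eqref{s3} with $(\phi\,\mu\cdot\xi,\xi)\in\mathcal V$, we obtain
\[
|q'|\le C\ell^{-1/4}\|\nabla\varphi\|+C\mathcal E^{1/2},\qquad|q-\rho|\le C\ell^{1/4}\|\varphi\|.
\]
By these bounds, \eqref{energy} and Young's inequality, the corrected energy $\widetilde{\mathcal E}:=\mathcal E-|q|^2$ satisfies
\[
|\widetilde{\mathcal E}|\le C\big(\|\varphi\|^2+\ell^{1/2}|\rho|^2\big),\qquad\widetilde{\mathcal E}'+\|\nabla\varphi\|^2\le C\ell^{-1/2}\mathcal E.
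\]
Let $\chi$ be the piecewise linear cutoff that equals $1$ on $[t-\ell,t+\ell]$ and vanishes outside $[t-2\ell,t+2\ell]$. Multiply the last inequality by $\chi^2$, integrate by parts and use \eqref{trace}. This gives
\begin{align*}
\int\chi^2\|\nabla\varphi\|^2
&\le C\int\chi\big(\ell^{-1}\|\varphi\|^2+\ell^{-1/2}|\rho|^2\big)\\
&\le C\int\chi\big(\ell^{-1}\|\varphi\|^2+\ell^{-1/2}\|\varphi\|\,\|\nabla\varphi\|\big)\\
&\le\frac12\int\chi^2\|\nabla\varphi\|^2+\frac C\ell\int_{t-2\ell}^{t+2\ell}\|\varphi\|^2.
\end{align*}
Absorbing the first term proves \eqref{Cac}, with a constant independent of $T\le1$.

\end{document}
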